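# The number of arguments needed for reasoning with conflict-minimal paraconsistent $\mathcal{ALC}$

Claude

*Autonomous unpublished manuscript*

## Abstract

Qiao and Roos characterize conflict-minimal entailment in three-valued $\mathcal{ALC}$ by the stable extensions of an argumentation system. They observe that different extensions may need different arguments for one conclusion. We ask how far this can be controlled when the TBox and an atomic query concept are fixed, and only an ABox of positive atomic assertions varies. Conflicts and assumptions concern atomic concepts of named individuals.

We show that the numbers of arguments needed can form any recursively enumerable set of positive integers containing 1, and no other set. It is therefore undecidable whether one argument, or a bounded number of arguments, always suffices. We also show that every non-trivial language in $\Pi^p_2$ is polynomially equivalent to entailment for some fixed TBox and concept. Hence the P/coNP dichotomy of two-valued $\mathcal{ALC}$ fails unless P = NP. The results hold for both interpretations of subsumption that Qiao and Roos consider.

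## 1 Introduction

An ontology assembled from several sources may be inconsistent. The paraconsistent logic LP keeps it usable by allowing a statement to be both true and false. Preferring interpretations with a minimal set of such conflicts recovers many of the conclusions that LP loses (Priest 1991).

Qiao and Roos (2014) apply this idea to the description logic $\mathcal{ALC}$. Their arguments rest on assumptions that certain assertions are not conflicts. Their main theorem says that a conclusion is entailed exactly when every stable extension contains an argument for it. They give an example that needs two arguments, and they leave the efficiency of the approach for future work.

In applications the TBox and the query are usually fixed, while the data change. One may therefore hope to improve the system by analysing the TBox in advance. The analysis could bound the number of arguments needed, recognize that the grounded extension suffices, or place the entailment problem in one of a few complexity classes. Two-valued $\mathcal{ALC}$ admits such a classification: for a fixed TBox and atomic query, entailment is in P or coNP-complete (Bienvenu et al. 2014; Bulatov 2017; Zhuk 2017).

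This paper shows that these improvements are impossible in general, the last one unless P = NP. As usual in data complexity, we let the data consist of positive atomic assertions. Theorem 1 determines exactly which numbers of arguments a fixed TBox and query can require. Theorem 2 determines, up to polynomial equivalence, which decision problems they can define.

Both theorems come from one observation. Whether an inconsistent set of assumptions is *minimal* can depend on whether two role paths end in the same individual. Conflict minimality thus gives $\mathcal{ALC}$ an equality test on the data.

Section 2 recalls the logic and the argumentation system. Section 3 presents the constructions, with examples. Section 4 states and proves the theorems. Related work and conclusions follow.

## 2 Paraconsistent $\mathcal{ALC}$

**The semantics.** An interpretation has a non-empty set $O$ of objects. It maps individuals to objects and roles to binary relations. Each atomic concept $A$ receives sets $A^+$ and $A^-$ whose union is $O$. We have $\top^+=\bot^-=O$, while $\top^-$ and $\bot^+$ are arbitrary. Further:

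- $(\neg C)^+=C^-$ and $(\neg C)^-=C^+$;
- $(C\sqcup D)^+=C^+\cup D^+$ and $(C\sqcup D)^-=C^-\cap D^-$;
- $(\forall R.C)^+$ consists of the objects with all $R$-successors in $C^+$, and $(\forall R.C)^-$ of those with some $R$-successor in $C^-$.

The operators $\sqcap$ and $\exists$ are dual. Hence $C^+\cup C^-=O$ for every concept $C$. An assertion $a:C$ holds if $a$ denotes a member of $C^+$. It is a *conflict* if $a$ denotes a member of $C^+\cap C^-$. Role assertions $(a,b):R$ are two-valued.

**The subsumption relation.** Qiao and Roos give two readings of $C\sqsubseteq D$. The first, due to Patel-Schneider (1989), requires $C^+\subseteq D^+$ and $D^-\subseteq C^-$. The second is material implication: $C^-\cup D^+=O$. Everything below holds for either reading.

**Conflict-minimal interpretations.** Let $\Sigma=\mathcal T\cup\mathcal A$ consist of a finite TBox and a finite ABox. An *atom* $A(a)$ is an assertion $a:A$, where $a$ occurs in $\mathcal A$ and $A$ is an atomic concept of $\Sigma$ or of the query. A model of $\Sigma$ is *conflict-minimal* if its set of conflicting atoms is minimal under inclusion. We say that an assertion is *entailed* if it holds in all such models.

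An *assumption* says that an atom is not a conflict. We identify a set of assumptions with the set $\Delta$ of atoms concerned. A *model of $\Delta$* is a model of $\Sigma$ in which no member of $\Delta$ is a conflict. We call $\Delta$ *consistent* if it has a model, and *maximal* if it is maximal among consistent sets. The conflict-minimal models are exactly the models of maximal sets.

The empty set is consistent: make every role total, and make $\top$, $\bot$ and all atomic concepts conflicts everywhere.

**Arguments.** Let $\mathbb T\alpha$, $\mathbb F\alpha$ and $\mathbb C\alpha$ say that the atom $\alpha$ is at least true, at least false, and a conflict. For one of these labels $\mathbb L$, the pair $(\Delta,\mathbb L\alpha)$ is an *argument* if $\mathbb L\alpha$ holds in every model of $\Delta$. If $\mathbb L=\mathbb T$, we say that $\Delta$ *supports* $\alpha$. Qiao and Roos derive arguments from tableaux, and their Lemmas 1 and 2 connect these with this semantic condition. We use the condition as the definition, so nothing depends on a tableau strategy.

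An argument for $\mathbb C\alpha$ attacks the arguments that have $\alpha$ among their assumptions. A *stable extension* is a set of arguments that attacks exactly the arguments outside it (Dung 1995). We use the following known correspondence throughout.

**Lemma 1.** *The stable extensions are the sets $\mathscr E_\Delta$ of all arguments with assumptions in $\Delta$, for maximal $\Delta$.*

*Proof.* If $\Delta$ is maximal, then $\mathscr E_\Delta$ contains an argument for $\mathbb C\alpha$ exactly when $\alpha\notin\Delta$. So it is stable.

Conversely, let $\mathscr E$ be stable, and let $\Delta$ consist of the atoms $\alpha$ for which $\mathscr E$ has no argument for $\mathbb C\alpha$. Stability gives $\mathscr E=\mathscr E_\Delta$. Hence $\alpha\in\Delta$ if and only if $\Delta\cup\{\alpha\}$ is consistent. An inconsistent $\Delta$ would thus be empty, which is impossible. So $\Delta$ is maximal. $\Box$

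**Definition 1.** The *support number* of an entailed atom $\alpha$ is the least size of a set of arguments for $\mathbb T\alpha$ that has a member in every stable extension.

A conclusion with support number greater than 1 is called *floating*.

**Definition 2.** An ABox is *atomic* if it contains only role assertions and assertions $a:A$ with $A$ atomic. Let $\mathcal T$ be a TBox and $Q$ an atomic concept.

- $\mathrm{Ent}(\mathcal T,Q)$ is the problem of deciding, for an atomic ABox $\mathcal A$ and an individual $a$ of $\mathcal A$, whether $\mathcal T\cup\mathcal A$ entails $a:Q$.
- The *spectrum* $\mathrm{Spec}(\mathcal T,Q)$ is the set of support numbers of $a:Q$ over all positive instances of this problem.

The ABox may use every atomic concept and role, including the auxiliary symbols of $\mathcal T$.

## 3 Arguments for conclusions of a fixed TBox

**Clause schemes.** Under both readings of subsumption, the axiom $\neg C\sqsubseteq C$ says that $C^+=O$. We use only axioms of this form, with $C$ built from literals by $\sqcup$ and $\forall$. We write them as *clause schemes*. For instance, $C=\neg A\sqcup\forall R.B$ is written $A(x)\to B(y)$, where $y$ is an $R$-successor of $x$. Any clause whose variables form a tree of role edges, directed away from a root, can be expressed in this way.

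Given an atomic ABox $\mathcal A$, let $\Gamma$ be the following set of propositional clauses. It contains all instances of the schemes along the role assertions of $\mathcal A$, and a unit clause for each concept assertion of $\mathcal A$. Let $\Gamma[\Delta]$ consist of the clauses all of whose atoms are in $\Delta$. Lemma 3 will show that $\Delta$ is consistent exactly when $\Gamma[\Delta]$ is classically satisfiable.

**Example 1 (the equality test).** Take the schemes
$$E(x),\quad P_0(x),\quad P_1(x),\quad \neg(P_0(x)\wedge P_1(x)),\quad E(x)\to Q(x),$$
together with $\neg(E(x)\wedge P_0(y)\wedge P_1(z))$ for $R$-successors $y,z$ of $x$.

If the ABox is $\{(a,b):R\}$, the last scheme has no effect, because no consistent set contains both $P_0(b)$ and $P_1(b)$. Every maximal set contains $E(a)$, so $a:Q$ is entailed.

Now add $(a,c):R$. The set $\{P_0(b),P_1(c)\}$ is consistent, but $E(a)$ cannot be added to it. The conclusion $a:Q$ is lost.

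**Tilings.** We use this test to recognize ABoxes that describe computations. A *tiling system* is a finite set of tiles with a horizontal and a vertical matching relation. Each tile $t$ has a letter $\lambda(t)\in\{0,1,\#\}$, and each of its four sides is *open* or *closed*. Horizontally matching tiles have open facing sides, and they agree on which of their upper and lower sides are open. The symmetric condition holds for vertical matching.

A *tiling* is a finite non-empty rectangle of tiles in which adjacent tiles match and all outer sides are closed. We only use systems in which the bottom row of every tiling spells $w\#^j$, with $w\in\{0,1\}^*$ and $j\ge1$. We call $w$ the *word* of the tiling.

The standard encoding of configurations as rows (van Emde Boas 1997) effectively turns a deterministic one-tape Turing machine $M$ into a tiling system with the following properties.

- The words of tilings are exactly the words accepted by $M$.
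- If $M$ accepts $w$ in $\tau$ steps and visits $s$ cells, every tiling with word $w$ has more than $\tau$ rows and at least $s$ columns.
- One such tiling can be computed in time polynomial in $\tau+|w|$.

If $(x,y):R$ is asserted, we call $y$ a *right neighbour* of $x$, and $x$ a *left neighbour* of $y$. A role $U$ defines upper and lower neighbours in the same way. If $x:L_t$ is asserted, we call $t$ a *label* of $x$. The *grid* of a tiling is the ABox that has one individual per cell and records exactly the adjacencies and the tiles. Its *corner* is the lower left cell.

**Recognizing grids.** The symbols $G,D_0,D_1$ abbreviate *negated* atomic concepts $\neg G',\neg D_0',\neg D_1'$. We treat $G(x)$ as an atom in place of $G'(x)$, since one is a conflict exactly when the other is. We do the same for $D_0$ and $D_1$. An atomic ABox can therefore contribute only negative unit clauses for these three symbols. It can contribute only positive unit clauses for all others.

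Below, $i\in\{0,1\}$, and $d$ ranges over the four directions. The first two schemes introduce a choice at every individual and report it to the neighbours:
$$E(x),\quad P_0(x),\quad P_1(x),\quad \neg(P_0(x)\wedge P_1(x)),\tag{1}$$
$$P_i(y)\to H^d_i(x)\qquad\text{for a $d$-neighbour $y$ of $x$}.\tag{2}$$
No inverse roles are needed. For $d=\text{left}$, scheme (2) is given by the concept $\neg P_i\sqcup\forall R.H^d_i$.

The next four schemes are tests:
$$\neg(E(x)\wedge H^d_0(x)\wedge H^d_1(x)),\tag{3}$$
$$\neg(E(x)\wedge L_t(x)\wedge H^d_i(x))\qquad\text{if side $d$ of $t$ is closed},\tag{4}$$
$$\neg(E(x)\wedge L_t(x)\wedge L_{t'}(x))\qquad\text{if }t\ne t',\tag{5}$$
$$\neg(E(x)\wedge P_0(y)\wedge P_1(z)).\tag{6}$$
In (6), $y$ is reached from $x$ by $R$ and then $U$, and $z$ by $U$ and then $R$.

The following scheme collects the assumptions $E(x)$:
$$E(x)\wedge L_t(x)\wedge[L_{t'}(y)\wedge G(y)]\wedge[L_{t''}(z)\wedge G(z)]\to G(x).\tag{7}$$
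The first bracket is present exactly when the right side of $t$ is open. In it, $y$ is a right neighbour of $x$, and $t'$ is any tile matching $t$ on the right. The second bracket treats the upper side in the same way.

Finally, for each tile $t$ with closed left and lower sides, we take
$$L_t(x)\wedge G(x)\wedge D_0(x)\to Q(x).\tag{8}$$

**The counting TBox.** Define a bijection $k$ from binary words to positive integers by $k(\varepsilon)=1$ and $k(bw)=2k(w)+b$. The *counting TBox* of a tiling system consists of (1)–(8) and the following schemes.

If $\lambda(t)=b\in\{0,1\}$, $j\in\{0,1\}$, and $y$ is a right neighbour of $x$:
$$\begin{aligned}L_t(x)\wedge P_0(x)\wedge D_b(y)&\to D_j(x),\\ L_t(x)\wedge P_1(x)\wedge D_j(y)&\to D_j(x).\end{aligned}\tag{9}$$
If $\lambda(t)=\#$ and $i\in\{0,1\}$:
$$L_t(x)\to D_0(x),\qquad L_t(x)\wedge P_i(x)\to D_1(x).\tag{10}$$

**Example 2.** Consider a grid with word $10$, for which $k(10)=5$. There are five ways to derive $D_0$ at the corner. Along the bottom row, they use the atoms $P_i$ with index sequences $00$, $010$, $011$, $10$ and $11$. Each stable extension chooses one of $P_0,P_1$ in every cell, and this choice agrees with exactly one sequence. So five arguments are needed.

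**The checking TBox.** Let $K\subseteq\{0,1\}^*$ be in $\Pi^p_2$. Then there are a polynomial $q$ and a nondeterministic one-tape machine $N$ with the following behaviour. It starts with $w$ on one track and an arbitrary infinite bit string on a second track, and always stops within $q(|w|)$ steps. Moreover, $w\in K$ exactly when $N$ has an accepting computation for every content of the second track.

Take the tiling system of a polynomial-time machine $M$ that accepts every $w$ after visiting more than $q(|w|)$ cells. Every grid with word $w$ then has room for a computation of $N$. Apply the same standard encoding to $N$, and write its tiles in binary using new atomic concepts $Y_1,\dots,Y_h$. Two further concepts $B_0,B_1$ supply the second track.

This gives a finite set $\Psi$ of clause schemes, each concerning one cell or two adjacent cells, in which $L_t$ and $B_i$ occur only negatively. They say that:

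- every cell carries the code of a tile, adjacent codes match, and no head crosses the border;
- a bottom cell satisfying $L_t$ and $B_i$ initially contains $(\lambda(t),i)$, and the head starts at the corner in the initial state;
- the state in the top row is accepting, where a halted configuration is repeated.

Thus $\Psi$ has the following property.

$(*)$ *Take a grid with word $w$ and a map $u$ from its cells to $\{0,1\}$. Make $L_t(x)$ true exactly when it is asserted, and $B_i(x)$ true exactly when $u(x)=i$. Then the $Y$-atoms can be chosen to satisfy all instances of $\Psi$ if and only if $N$ accepts $w$ with the bottom row of $u$ on its second track.*

The *checking TBox* of $K$ consists of (1)–(8), with $D_0(x)$ omitted from (8), and of
$$B_0(x),\quad B_1(x),\quad\neg(B_0(x)\wedge B_1(x)),\tag{11}$$
$$E(x)\wedge P_0(x)\to\neg Y_j(x)\qquad(1\le j\le h),\tag{12}$$
$$E(x)\wedge P_1(x)\wedge P_1(y)\to\psi(x,y)\qquad(\psi\in\Psi).\tag{13}$$
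If $\psi$ concerns one cell, $P_1(y)$ is omitted. Scheme (12) detects ABoxes that try to fix part of the computation by asserting $Y$-atoms.

## 4 Correctness and completeness proofs

We now show that the two constructions are correct on all atomic ABoxes, and that they exhaust what a fixed TBox can do. Both theorems hold under either reading of subsumption.

**Theorem 1 (spectra).** *A set $S$ of positive integers equals $\mathrm{Spec}(\mathcal T,Q)$ for some $\mathcal{ALC}$ TBox $\mathcal T$ and atomic concept $Q$ if and only if $S$ is recursively enumerable and contains 1. The TBox can be computed from a machine that accepts $S$.*

**Theorem 2 (entailment problems).** *Every problem $\mathrm{Ent}(\mathcal T,Q)$ is in $\Pi^p_2$. Conversely, every $K\in\Pi^p_2$ other than $\varnothing$ and $\{0,1\}^*$ is equivalent to some $\mathrm{Ent}(\mathcal T,Q)$ under polynomial-time many-one reductions.*

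The proofs use five more lemmas. The first gives the upper bounds.

**Lemma 2.** *For atomic ABoxes, entailment of $a:Q$ is decidable and its support number is computable. For fixed $\mathcal T$ and $Q$, entailment is in $\Pi^p_2$.*

*Proof.* We use the usual reduction to two-valued logic (Ma, Hitzler, and Lin 2007). Treat $A^+$, $A^-$, $\top^-$ and $\bot^+$ as two-valued atomic concepts, and require that $A^+\sqcup A^-$ holds everywhere. Each $C^+$ and $C^-$ is then a two-valued $\mathcal{ALC}$ concept, and both readings of subsumption become ordinary inclusions. An assumption becomes $a:\neg(A^+\sqcap A^-)$. Failure of the conclusion becomes $a:\neg Q^+$. Atomic concepts that differ from $Q$ and do not occur in $\mathcal T$ can be ignored.

Two-valued $\mathcal{ALC}$ satisfiability is decidable, and its data complexity is in NP (Hustadt, Motik, and Sattler 2005). There are finitely many sets of assumptions, so exhaustive search proves the first claim. To refute entailment, guess $\Delta$ and check with an NP oracle that it is maximal and does not support $Q(a)$. $\Box$

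The next lemma justifies reasoning with propositional clauses.

**Lemma 3 (grounding).** *Let $\mathcal T$ consist of clause schemes and let $\mathcal A$ be atomic. Then $\Delta$ is consistent if and only if $\Gamma[\Delta]$ is satisfiable. Also, $\Delta$ supports $Q(a)$ if and only if $\Gamma[\Delta\cup\{Q(a)\}]$ classically implies $Q(a)$.*

*Proof.* In a model of $\Delta$, every clause of $\Gamma$ has a literal that is at least true. The atoms of $\Delta$ have classical values, so these values satisfy $\Gamma[\Delta]$.

Conversely, take a valuation of $\Delta$ satisfying $\Gamma[\Delta]$. Use the individuals as objects, with exactly the asserted role edges, and make all atoms outside $\Delta$ conflicts. Every clause then has a literal that is at least true. So we have a model of $\Delta$.

For the second claim, note that $Q(a)$ is not a conflict in a model in which it fails. Apply the same two constructions to $\Delta\cup\{Q(a)\}$, with $Q(a)$ false. $\Box$

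From now on, $\mathcal T$ is a counting or checking TBox and $\mathcal A$ is atomic. A *derivation* of a $G$- or $D$-atom is a finite tree of instances of (7), (9) and (10). Its root has that atom as head, and each $G$- or $D$-atom in the body of a node is the head of a child of that node. All $L$-atoms in it must be asserted. A derivation is *within* $\Delta$ if all its atoms belong to $\Delta$.

The following lemma shows that consistent arguments must contain derivations.

**Lemma 4.** *Suppose that $a:Q$ is not asserted, and that $\Delta$ is consistent and supports $Q(a)$. Then $a$ has a label with closed left and lower sides, and $G(a)$ has a derivation within $\Delta$. For the counting TBox, so does $D_0(a)$.*

*Proof.* Take a valuation satisfying $\Gamma[\Delta]$. Set to false all unasserted $L$-atoms, and all $G$- and $D$-atoms that have no derivation within $\Delta$.

The changed atoms occur positively only as heads of (7), (9) and (10). Suppose that the body of such a clause in $\Gamma[\Delta]$ is still true. Then its head was true before and has a derivation within $\Delta$, so it is still true. Hence $\Gamma[\Delta]$ remains satisfied.

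Some instance of (8) at $a$ must have its body contained in $\Delta$ and true. Otherwise we could make $Q(a)$ false, contrary to Lemma 3. This instance gives the claim. $\Box$

The central lemma shows that the conclusion can only be obtained on a grid. The *component* of $a$ consists of the individuals connected to $a$ by $R$- and $U$-assertions, in either direction.

**Lemma 5 (recognition of grids).** *Suppose that $a:Q$ is entailed but not asserted. Then:*

1. *the $R$-, $U$- and $L$-assertions on the component of $a$ form a grid with corner $a$;*
2. *every maximal set contains $E(x)$ for every cell $x$ of this grid;*
3. *neither $G'$ nor any $H^d_i$ is asserted of a cell.*

*Proof.* Call an individual $x$ *defective* if one of the following holds:

- (a) $x$ has two labels;
- (b) for some $d$, $x$ has two $d$-neighbours, or it has a $d$-neighbour and some $H^d_i(x)$ is asserted;
- (c) for some closed side $d$ of a label of $x$, either $x$ has a $d$-neighbour or some $H^d_i(x)$ is asserted;
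- (d) some instance of (6) at $x$ has $y\ne z$.

*If $x$ is defective, some maximal set omits $E(x)$.* Let $W$ contain all $L$- and $H$-atoms, and exactly one of $P_0(y),P_1(y)$ for every individual $y$. Then $\Gamma[W]$ consists of positive unit clauses and instances of (2). So $W$ is consistent. We can choose the $P$-atoms so that $W\cup\{E(x)\}$ is inconsistent:

- In case (a), any choice violates (5).
- In case (b), choose $P_0$ and $P_1$ at the two neighbours, or choose $P_{1-i}$ at the neighbour if $H^d_i(x)$ is asserted. This violates (3).
- In case (c), any choice violates (4).
- In case (d), choosing $P_0(y)$ and $P_1(z)$ violates (6).

Any maximal set containing $W$ then omits $E(x)$.

*No derivation of $G(a)$ visits a defective individual.* Otherwise, choose a defective $x$ at least depth in such a derivation. Each individual above it on its branch has a unique label and at most one neighbour in each direction. By the form of (7), every derivation of $G(a)$ therefore follows this branch and contains $E(x)$. By Lemma 4, a maximal set omitting $E(x)$ does not support $Q(a)$. This contradicts entailment.

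*The component is a grid.* By Lemma 4, a derivation of $G(a)$ exists. Every individual that it visits has a unique label. Such an individual has a right neighbour exactly when its right side is open. That neighbour is unique, is visited, and has a matching label. The same holds upwards. Since the derivation is finite, there is no infinite path of right and up steps from $a$.

Following right neighbours from $a$ gives a row $x_{0,0},\dots,x_{p,0}$, whose left, lower and right outer sides are closed. Suppose row $j$ has been defined. By horizontal matching, its upper sides are all closed or all open. In the first case we stop. In the second, let $x_{i,j+1}$ be the upper neighbour of $x_{i,j}$. By vertical matching, the new row is closed at both ends, and $x_{i,j+1}$ has a right neighbour for $i<p$. This neighbour is $x_{i+1,j+1}$, because (d) fails at $x_{i,j}$. The process stops, and the labels form a tiling.

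Because (b) and (c) fail, the individuals $x_{i,j}$ have no further neighbours and no asserted $H$-atoms. They are pairwise distinct: walking left from $x_{i,j}$ stops after exactly $i$ steps, and walking down stops after exactly $j$ steps. This proves the first claim.

Every derivation of $G(a)$ visits all cells, so Lemma 4 gives the second claim. It also shows that $\Gamma[\Delta]$ implies $G(x)$ for every maximal $\Delta$ and every cell $x$. Hence $G'$ is not asserted of a cell, which completes the third claim. $\Box$

The last lemma shows that a grid passes all tests. Every clause of $\Gamma$ lies within one component, so consistency and maximality can be checked one component at a time.

**Lemma 6.** *Take a grid and a map $\sigma$ from its cells to $\{0,1\}$. Define a valuation as follows:*

- *$E(x)$, $G(x)$, $Q(x)$ and $P_{\sigma(x)}(x)$ are true;*
- *$L_t(x)$ is true exactly when it is asserted;*
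- *$H^d_i(x)$ is true exactly when $x$ has a $d$-neighbour $y$ with $\sigma(y)=i$.*

*It satisfies every instance of (1)–(8) that mentions none of the atoms $P_{1-\sigma(x)}(x)$.*

*Proof.* Schemes (1) and (2) hold by definition. Schemes (3)–(5) hold because neighbours and labels are unique and closed sides have no neighbours. Every instance of (6) has $y=z$, so it mentions an excluded atom. The heads of (7) and (8) are true. $\Box$

We can now prove the theorems.

*Proof of Theorem 1.* By Lemma 2, every spectrum is recursively enumerable. It contains 1, as witnessed by the ABox $\{a:Q\}$.

Conversely, let $S$ be recursively enumerable with $1\in S$. Let $M$ accept $\{w\mid k(w)\in S\}$, and let $\mathcal T$ be the counting TBox of its tiling system.

We first count derivations in a grid with word $w$. If the part of $w$ starting at a bottom cell $x$ is $v$, then $D_j(x)$ has exactly $k(v)+j$ derivations. For $v=\varepsilon$, at the first $\#$, this follows from (10). For $v=bv'$, scheme (9) and induction give
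$$(k(v')+b)+(k(v')+j)=k(v)+j.$$
So $D_0(a)$ has $k(w)$ derivations at the corner $a$.

Whenever two clauses are available at a cell $x$, one uses $P_0(x)$ and the other uses $P_1(x)$. Hence two different derivations of $D_0(a)$ use opposite $P$-atoms at some cell. Also, every choice of one $P$-atom per cell agrees with exactly one derivation.

For each derivation $\rho$ of $D_0(a)$, let $\Delta_\rho$ consist of its atoms and those of the derivation of $G(a)$. By Lemma 3, $\Delta_\rho$ supports $Q(a)$. By (1), no consistent set contains two of these sets.

*Every support number is in $S$.* Let an atomic ABox entail $a:Q$ together with $\mathcal T$. If $a:Q$ is asserted, its support number is 1. Otherwise, by Lemma 5, the component of $a$ carries a grid whose word $w$ satisfies $k(w)\in S$.

By Lemma 4, every consistent set supporting $Q(a)$ contains some $\Delta_\rho$. In particular, every maximal set does. So the $k(w)$ arguments $(\Delta_\rho,\mathbb T\,Q(a))$ meet all stable extensions.

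For the lower bound, the $P$-atoms of each $\rho$ form a consistent set. Extend it to a maximal set. This set cannot contain $\Delta_{\rho'}$ for $\rho'\neq\rho$. So every argument for $\mathbb T\,Q(a)$ in its stable extension has all of $\Delta_\rho$ among its assumptions. No argument can therefore serve two of these $k(w)$ extensions. The support number is exactly $k(w)$.

*Every member of $S$ occurs.* Let $k(w)\in S$, and let $\mathcal A$ be a grid with word $w$ and no other assertions. For a map $\sigma$ from cells to $\{0,1\}$, let $\Delta^\sigma$ contain all atoms except the atoms $P_{1-\sigma(x)}(x)$. Lemma 6, with all $D$-atoms true, shows that $\Delta^\sigma$ is consistent.

By (1), every consistent set is contained in some $\Delta^\sigma$. So these are the maximal sets. Each contains some $\Delta_\rho$, and hence $a:Q$ is entailed. As shown above, its support number is $k(w)$. $\Box$

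*Proof of Theorem 2.* Membership in $\Pi^p_2$ is Lemma 2. For the converse, let $\mathcal T$ be the checking TBox of $K$, and suppose that $a:Q$ is not asserted. We claim that $a:Q$ is entailed exactly when both of the following hold:

- (i) the $R$-, $U$- and $L$-assertions on the component of $a$ form a grid with corner $a$, and none of $G'$, $H^d_i$, $Y_j$ is asserted of a cell;
- (ii) the word $w$ of this grid is in $K$.

($\Rightarrow$) Lemma 5 gives (i), except for the condition on $Y_j$. Suppose $Y_j(x)$ is asserted of a cell. The set $\{P_0(x),Y_j(x)\}$ is consistent. By (12), a maximal set containing it omits $E(x)$, contrary to Lemma 5.

Now suppose $w\notin K$. Choose a map $u$ from cells to $\{0,1\}$ on whose bottom row $N$ does not accept $w$. Let $W$ contain, for every cell $x$, all its $L$- and $Y$-atoms, together with $P_1(x)$ and $B_{u(x)}(x)$. Then $\Gamma[W]$ consists of positive unit clauses, so $W$ extends to a maximal set $\Delta$.

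By Lemma 5, $\Delta$ contains $E(x)$ for all cells. By (13), a valuation satisfying $\Gamma[\Delta]$ satisfies all instances of $\Psi$ on the grid that mention no atom $B_{1-u(x)}(x)$. Set those $B$-atoms and the unasserted $L$-atoms to false. They occur only negatively in $\Psi$, so all instances of $\Psi$ on the grid now hold. This contradicts $(*)$.

($\Leftarrow$) We may restrict attention to the component of $a$. For maps $\sigma,u$ from cells to $\{0,1\}$, let $\Delta^{\sigma,u}$ contain all atoms except the atoms $P_{1-\sigma(x)}(x)$ and $B_{1-u(x)}(x)$.

We show that this set is consistent. Start from the valuation of Lemma 6. Make the atoms $B_{u(x)}(x)$ true, as well as all atoms whose concept does not occur in $\mathcal T$. Since $w\in K$, property $(*)$ provides values for the $Y$-atoms. Keep these values at cells with $\sigma(x)=1$, and make the $Y$-atoms false at the other cells.

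An instance of (12) belongs to $\Gamma[\Delta^{\sigma,u}]$ only if $\sigma$ is 0 at its cell. An instance of (13) belongs to it only if $\sigma$ is 1 at all its cells. So both kinds are satisfied. By (i), so are the unit clauses from the ABox that belong to $\Gamma[\Delta^{\sigma,u}]$.

By (1) and (11), the sets $\Delta^{\sigma,u}$ are therefore the maximal sets. The derivation of $G(a)$ is within each of them, so each supports $Q(a)$. This proves the claim.

To reduce $K$ to entailment, map $w$ to a grid with word $w$. For the reverse reduction, output a fixed member of $K$ if $a:Q$ is asserted. Otherwise test (i), which takes polynomial time. Output $w$ if (i) holds, and a fixed non-member of $K$ if it fails. $\Box$

The following proposition collects the consequences for attempts to improve the argumentation system.

**Proposition 1.** *Consider pairs $(\mathcal T,Q)$ and conclusions $a:Q$ over atomic ABoxes.*

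1. *Deciding whether one argument always suffices is $\Pi^0_1$-complete. Deciding whether a bounded number suffices is $\Sigma^0_2$-complete.*
2. *It is undecidable whether the grounded extension always supports the entailed conclusions.*
3. *No computable function of $(\mathcal T,Q)$ bounds the spectrum whenever the spectrum is finite.*
4. *Let $f$ be a non-decreasing function on the positive integers, with $f(n)$ computable in binary in time polynomial in $n$. Then there are a pair and a polynomial $p$ such that $c(n)\le f(n)\le c(p(n))$. Here $c(n)$ is the largest support number over ABoxes with at most $n$ individuals.*
5. *Unless P = NP, some $\mathrm{Ent}(\mathcal T,Q)$ is in coNP but is neither in P nor coNP-hard.*

*Proof.* (1) Spectra are uniformly recursively enumerable, which gives membership. Theorem 1, applied to $\{1\}\cup\{m+2\mid m\in X\}$, reduces emptiness and finiteness of a recursively enumerable set $X\subseteq\mathbb N$ to the two questions. These problems are complete for $\Pi^0_1$ and $\Sigma^0_2$, respectively.

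(2) Given a machine $M'$, let $M$ accept only the word $0$ if $M'$ halts on empty input, and nothing otherwise. Take the counting TBox of $M$. If $M'$ does not halt, Lemma 5 shows that $a:Q$ is entailed only when asserted. It then has an argument without assumptions, which is in the grounded extension. If $M'$ halts, some conclusion has support number $k(0)=2$. The grounded extension cannot support it, since it is contained in every stable extension.

(3) Let $S$ consist of 1 and, if $M'$ halts, its running time. A computable bound on this finite spectrum would decide whether $M'$ halts.

(4) On input $w$, let $M$ try $m=1,2,\dots$ and accept once $f(m)=k(w)$. Take its counting TBox. If a grid with word $w$ has at most $n$ cells, then $M$ accepts in fewer than $n$ steps. So $k(w)=f(m)$ for some $m\le n$, which gives $c(n)\le f(n)$. The word with $k(w)=f(n)$ is accepted in time polynomial in $n$, so it has a grid of polynomial size.

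(5) If P $\ne$ NP, there is a language in coNP that is neither in P nor coNP-hard (Ladner 1975). Apply Theorem 2. $\Box$

By item 4, the number of arguments needed can grow, for example, as $\Theta(\log n)$ or as $n^{\Theta(\log n)}$.

## 5 Related Works

The logic and the argumentation system are those of Qiao and Roos (2014), whose Example 6 has support number 2. The term *floating conclusion* is due to Makinson and Schlechta (1991). Lemma 1 is an instance of the known link between stable extensions and maximal consistent sets (Cayrol 1995; Bondarenko et al. 1997).

Worst-case results at the second level of the polynomial hierarchy are known for propositional minimally inconsistent reasoning (Coste-Marquis and Marquis 2005). They are also known for the data complexity of circumscribed description logics (Lutz, Manière, and Nolte 2023). Such results provide problems complete for $\Pi^p_2$. Theorem 2 provides every non-trivial polynomial degree in that class, which requires control over all atomic ABoxes, including malformed ones.

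The closest earlier results concern two-valued $\mathcal{ALCF}$, which has functional roles. Baader et al. (2016) prove that query emptiness is undecidable for $\mathcal{ALCF}$, although it is decidable for $\mathcal{ALC}$. Lutz and Wolter (2017) prove a non-dichotomy theorem for $\mathcal{ALCF}$ by encoding arbitrary coNP problems. The method of checking a grid in the ABox and propagating a marker to its corner comes from these papers. The use of inequality to obtain non-dichotomy goes back to Feder and Vardi (1998). Inequalities also arise when minimal violations are described for repair semantics (Lembo et al. 2015). Our constructions obtain the necessary equality tests from conflict minimality in plain $\mathcal{ALC}$. They reach all of $\Pi^p_2$ and control the number of arguments exactly.

When roles are minimized, reasoning about a single knowledge base can already be undecidable (Bonatti, Lutz, and Wolter 2009; Di Stefano et al. 2025). Here each knowledge base is decidable by Lemma 2. What is undecidable is the behaviour of a TBox over all data.

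## 6 Conclusions

For a fixed TBox and atomic query over positive atomic data, the possible sets of support numbers are exactly the recursively enumerable sets of positive integers containing 1. The entailment problems represent every non-trivial polynomial degree in $\Pi^p_2$. An analysis of the TBox can therefore give sufficient conditions for using few arguments or the grounded extension, but no decidable condition is also necessary.

The constructed TBoxes use two roles and are themselves inconsistent under the two-valued semantics. The proofs rely on the absence of negated assertions from the data. We leave open which spectra are possible for classically consistent TBoxes, and for ABoxes of arbitrary literals.

## References

Baader, F.; Bienvenu, M.; Lutz, C.; and Wolter, F. 2016. Query and predicate emptiness in ontology-based data access. *JAIR* 56.

Bienvenu, M.; ten Cate, B.; Lutz, C.; and Wolter, F. 2014. Ontology-based data access: A study through disjunctive Datalog, CSP, and MMSNP. *ACM TODS* 39(4).

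Bonatti, P. A.; Lutz, C.; and Wolter, F. 2009. The complexity of circumscription in description logic. *JAIR* 35.

Bondarenko, A.; Dung, P. M.; Kowalski, R. A.; and Toni, F. 1997. An abstract, argumentation-theoretic approach to default reasoning. *Artificial Intelligence* 93.

Bulatov, A. A. 2017. A dichotomy theorem for nonuniform CSPs. In *FOCS*.

Cayrol, C. 1995. On the relation between argumentation and non-monotonic coherence-based entailment. In *IJCAI*.

Coste-Marquis, S., and Marquis, P. 2005. On the complexity of paraconsistent inference relations. In *Inconsistency Tolerance*. Springer.

Di Stefano, F.; Manière, Q.; Ortiz, M.; and Šimkus, M. 2025. Minimal model reasoning in description logics: Don't try this at home! arXiv:2508.05350.

Dung, P. M. 1995. On the acceptability of arguments and its fundamental role in nonmonotonic reasoning, logic programming and n-person games. *Artificial Intelligence* 77.

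Feder, T., and Vardi, M. Y. 1998. The computational structure of monotone monadic SNP and constraint satisfaction. *SIAM Journal on Computing* 28(1).

Hustadt, U.; Motik, B.; and Sattler, U. 2005. Data complexity of reasoning in very expressive description logics. In *IJCAI*.

Ladner, R. E. 1975. On the structure of polynomial time reducibility. *Journal of the ACM* 22(1).

Lembo, D.; Lenzerini, M.; Rosati, R.; Ruzzi, M.; and Savo, D. F. 2015. Inconsistency-tolerant query answering in ontology-based data access. *Journal of Web Semantics* 33.

Lutz, C.; Manière, Q.; and Nolte, R. 2023. Querying circumscribed description logic knowledge bases. arXiv:2306.04546.

Lutz, C., and Wolter, F. 2017. The data complexity of description logic ontologies. *Logical Methods in Computer Science* 13(4).

Ma, Y.; Hitzler, P.; and Lin, Z. 2007. Algorithms for paraconsistent reasoning with OWL. In *ESWC*.

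Makinson, D., and Schlechta, K. 1991. Floating conclusions and zombie paths. *Artificial Intelligence* 48.

Patel-Schneider, P. F. 1989. A four-valued semantics for terminological logics. *Artificial Intelligence* 38.

Priest, G. 1991. Minimally inconsistent LP. *Studia Logica* 50.

Qiao, W., and Roos, N. 2014. An argumentation system for reasoning with conflict-minimal paraconsistent $\mathcal{ALC}$. arXiv:1404.7719.

van Emde Boas, P. 1997. The convenience of tilings. In *Complexity, Logic, and Recursion Theory*. Marcel Dekker.

Zhuk, D. 2017. A proof of CSP dichotomy conjecture. In *FOCS*.
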